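# On the Computation of Cosine Measures of Typical Positive Spanning Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computing the cosine measure of a positive spanning set is NP-hard. Nevertheless, Hare and Sun observed that a heuristic based on random linear programs (LPs) does well on sets with few vectors. We ask what happens for a set drawn uniformly from all positive spanning sets of $m$ unit vectors in $\mathbb R^n$, and find a threshold at $m/n=2$. Below it, we determine the limit laws of the cosine measure and of the output of a random LP. We also show that $O(\log\log n)$ adaptively chosen LPs return the exact cosine measure with probability tending to one. Above it, exponentially many random LPs all miss by a constant factor.

**Highlights**

- Derived an explicit exponential limit law for the cosine measure.
- Found the limit law of the error of a random LP.
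- Located the threshold of the random LP method at $2n$ vectors.
- Gave an exact algorithm for almost all sets below the threshold.

## 1. Introduction

Direct search methods in derivative-free optimization poll along the vectors of a positive spanning set, and their convergence guarantees depend on its cosine measure. This quantity can be computed by enumeration [1], and the problem is NP-hard [2].

Hare and Sun [3] recast it as norm maximization over a polytope. Their *random LP method* maximizes random linear functions over this polytope and keeps the longest solution. In their experiments it was effective on sets of at most $2n$ vectors and struggled on much larger ones. They suggest investigating the set size at which it ceases to be preferable, as well as better ways to sample the objectives.

Their test sets all have special structure, which leads to the following question. *How many LPs are needed to compute the cosine measure of a typical positive spanning set?* We draw the set $\mathbb S$ uniformly from all positive spanning sets of $m=n+k$ unit vectors, let $k/n\to\kappa$, and prove the following.

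1. If $\kappa<1$ and $k\to\infty$, then $\operatorname{cm}(\mathbb S)$ is asymptotically exponential with mean $\sqrt{\pi/(2n)}\,k/(n^2-k^2)$ (Theorem 4.1).
2. In the same range, the ratio of $\operatorname{cm}(\mathbb S)$ to the estimate from one random LP has an explicit limit law, which is uniform on $[0,1]$ when $\kappa=0$. Any number of LPs tending to infinity gives vanishing relative error (Theorem 5.1).
3. If $\kappa>1$, then exponentially many random LPs all overestimate by a constant factor (Theorem 5.3).
4. If $\kappa<1$, then $O(\log\log n)$ adaptive LPs find the exact cosine measure with probability tending to one (Theorem 5.4).

The closest earlier result is due to Bürgisser, Cucker and Lotz [4, Theorem 1.3], who study $1/|\operatorname{cm}|$ as a condition number. They find its exact law for random sets that do not positively span. For sets that do, they obtain an upper bound on the distribution function of $\operatorname{cm}$. We use their facet count, and Theorem 4.1 replaces the one-sided bound by the limit law. Schneider [5] used the same conditioned model to generate random Gale diagrams.

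Other work treats independent vectors without conditioning. It includes tail bounds for the cosine measure [6], optimal values of random LPs [7, 8], and approximation algorithms for the equivalent negative perceptron problem [9, 10]. In particular, [9] analyses an LP surrogate. When $\kappa<1$, independent vectors positively span with exponentially small probability, so their typical behaviour does not describe our sets. To our knowledge, no efficient exact method was known for typical sets with $k$ unbounded.

Section 2 fixes the model and collects tools. Section 3 reformulates the model. Section 4 finds the law of the cosine measure and the geometry near its minimizer. Section 5 analyses the algorithms, and Section 6 lists what remains open.

## 2. Preliminaries

We write $e$ for the all-ones vector, $e_i$ for a coordinate vector, $x_+=\max\{x,0\}$, and $\chi_j$ for the length of a standard Gaussian vector in $\mathbb R^j$. A convex body $K$ with $0$ in its interior has support function $h_K$, polar $K^\circ$, and gauge $\|z\|_K=\max_{y\in K^\circ}y^\top z$.

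Throughout, $m=n+k$, $k\ge1$, $n\to\infty$ and $k/n\to\kappa<\infty$. Inequalities are asserted for large $n$. The positive constants $C,c_0,c_1,\dots$ depend only on $\kappa$ unless stated otherwise. The symbols $O_P$ and $o_P$ refer to boundedness and convergence in probability, and *whp* means with probability tending to one.

### 2.1. Random Positive Spanning Sets

**Definition 2.1.** For unit vectors $\mathbb S=\{d_1,\dots,d_m\}$, put
$$f(x)=\max_i d_i^\top x,\qquad \operatorname{cm}(\mathbb S)=\min_{\|x\|=1}f(x),\qquad P=\{x:f(x)\le1\}.$$
A minimizer is a *cosine vector*. The set is *positive spanning* if its nonnegative combinations fill $\mathbb R^n$, or equivalently if $\operatorname{cm}(\mathbb S)>0$. In that case, for $c\neq0$, let $\operatorname{LP}(c)=x/\|x\|$, where $x$ maximizes $c^\top x$ over $P$.

Thus $f(\operatorname{LP}(c))=1/\|x\|\ge\operatorname{cm}(\mathbb S)$. The random LP method returns the least value of $f(\operatorname{LP}(g))$ over independent standard Gaussian vectors $g$.

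**Definition 2.2.** Under $\mathbb P$, the *sample* $a_1,\dots,a_m$ consists of independent standard Gaussian vectors in $\mathbb R^n$, and $d_i=a_i/\|a_i\|$. Let $p$ be the probability that $\mathbb S$ is positive spanning, and let $\mathbb P^+$ be $\mathbb P$ conditioned on this event.

Probabilities refer to $\mathbb P^+$ unless another measure is named. The lengths $\|a_i\|$ are unaffected by the conditioning. Hence, uniformly in $x$,
$$h(x):=\max_i a_i^\top x=(1+o_P(1))\sqrt n\,f(x).\tag{1}$$

For $\kappa<1$ define
$$\ell_*=\sqrt{\frac2\pi}\,\frac km,\qquad \varepsilon=\frac{\pi}{2(n-k)},\qquad s_*=\ell_*\varepsilon,\qquad \tau=\frac{s_*}{\sqrt n}=\sqrt{\frac{\pi}{2n}}\,\frac{k}{n^2-k^2}.$$
Note that $\tau\asymp kn^{-5/2}$.

Wendel's theorem [11] states that $p=2^{1-m}\sum_{j\ge n}\binom{m-1}{j}$. Consecutive terms have ratio at most $k/n$, and this ratio tends to $\kappa$ for fixed $j-n$. Therefore, for $\kappa<1$,
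$$p\sim\Lambda s_*,\qquad\text{where }\ \Lambda=\binom mn2^{1-m}n\sqrt{2/\pi}.\tag{2}$$

### 2.2. Probabilistic Tools

Let $g$ be a standard Gaussian vector.

- **Concentration** [12]. If $F$ is $L$-Lipschitz, then $\Pr(|F(g)-\mathbb EF(g)|>x)\le2e^{-x^2/(2L^2)}$.
- **Shifts.** By Cauchy–Schwarz, $\Pr(g+\mu\in A)\ge\Pr(g\in A)^2e^{-\|\mu\|^2}$.
- **Šidák's inequality** [13]. $\Pr(|q_i^\top g|\le1\ \forall i)\ge\prod_i\Pr(|q_i^\top g|\le1)$.
- **Gordon's inequality** [14], with concentration. A standard Gaussian $m\times n$ matrix $A$ satisfies $\min_{\|x\|=1}\|(Ax)_+\|\ge\sqrt{m/2}-\sqrt n-o_P(\sqrt n)$.
- **Symmetrization and contraction** [12]. For i.i.d. vectors $X_j$, independent random signs $\epsilon_j$, and a bounded set $\mathcal T$,
$$\mathbb E\sup_{z\in\mathcal T}\Big|\sum_j\big((X_j^\top z)_+-\mathbb E(X_j^\top z)_+\big)\Big|\le4\,\mathbb E\sup_{z\in\mathcal T}\Big|\sum_j\epsilon_jX_j^\top z\Big|.$$

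We also use the Blaschke–Petkantschin formula [15]. Write $n$ points as $x_i=tv+w_i$, with $t>0$, $\|v\|=1$ and $w_i\in v^\perp\cong\mathbb R^{n-1}$. If $W$ has rows $w_i^\top$ and $dv$ is surface measure, then
$$dx_1\cdots dx_n=|\det[W\ e]|\;dw_1\cdots dw_n\,dt\,dv.\tag{3}$$

### 2.3. A Random Simplex

**Definition 2.3.** Let $\mathbb W$ be the law of $w_1,\dots,w_n\in\mathbb R^{n-1}$ whose density with respect to the standard Gaussian law is
$$A_n^{-1}\,|\det[W\ e]|\;\mathbf 1\{0\in\operatorname{conv}(w_1,\dots,w_n)\}.$$
Put $\hat w_i=w_i/\|w_i\|$.

When the simplex contains $0$, the factor $|\det[W\ e]|$ is the sum of the absolute maximal minors of $W$. This sum is invariant under sign changes of the rows, and exactly two sign patterns put $0$ in the simplex. Hence
$$A_n=2^{1-n}n\prod_{j<n}\mathbb E\chi_j=2^{1-n}n\,2^{(n-1)/2}\,\Gamma(n/2)/\sqrt\pi.$$
Integrating out the lengths shows that the $\hat w_i$ have the analogous density with respect to uniform unit vectors. Their normalizing constant is $A_n/(\mathbb E\chi_{n-1})^{n-1}$.

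**Lemma 2.4.** *Under $\mathbb W$ the following hold.*

(i) $\|\sum_iw_i\|^2=(1-2/\pi+o_P(1))n^2$.

(ii) *For each $\delta>0$ there is $M\ge1$ such that, with probability at least $1-\delta$, there are vectors $q_1,\dots,q_n$ with*
$$\{y:\hat w_i^\top y\le2\ \forall i\}\subseteq\operatorname{conv}(q_1,\dots,q_n),\qquad\|q_i\|\le Mn^{5/2}i^{-0.95}.$$

*Proof.* Write $W=RS$ with $R^\top R=I$ and $S=(W^\top W)^{1/2}$. Let $\lambda\ge0$ be the unit vector with $W^\top\lambda=0$. Then $|\det[W\ e]|=\|\lambda\|_1\det S$.

Consequently $R$ and $S$ are independent, and $S^2$ is Wishart with $n+1$ degrees of freedom. For a fixed unit vector $x$, the standard Wishart identities give $\|Sx\|\sim\chi_{n+1}$ and $1/\|S^{-1}x\|\sim\chi_3$ in distribution. Also, $\lambda$ has density proportional to $\|\lambda\|_1$ with respect to the uniform law on the nonnegative part of the sphere. This density is at most $\sqrt{\pi/2}$.

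(i) We have $\|W^\top e\|^2=(n-\|\lambda\|_1^2)\chi_{n+1}^2$ and $\|\lambda\|_1^2=(2/\pi+o_P(1))n$.

(ii) The vertices $y_i$ of $\{y:Wy\le e\}$ satisfy $Wy_i=e-(\|\lambda\|_1/\lambda_i)e_i$. So $\|y_i\|\le2\sqrt n/(\lambda_i\chi_3)$, with $\chi_3$ independent of $\lambda$. Since $\mathbb W(\lambda_i<x)\le C\sqrt n\,x$ and $\mathbb E\chi_3^{-1}<\infty$, we get $\mathbb W(\|y_i\|>x)\le Cn/x$.

Order the vertices by decreasing length. Markov's inequality for the number of long vertices gives
$$\mathbb W(\|y_{(i)}\|>Mn^2i^{-0.95})\le Ci^{-0.05}/M.$$
Sum this over powers of two. Finally, $\max_i\|w_i\|\le2\sqrt n$ whp, so we may take $q_i=4\sqrt n\,y_{(i)}$ and enlarge $M$. ∎

## 3. Reformulation

In this section and the next, $\kappa<1$. We show that a typical positive spanning set is a small shift of a configuration that has the origin on the boundary of its convex hull. This is a random counterpart of the minimal $\delta$-shift bases of [3].

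Let $Z=-\frac1m\sum_ia_i$ and $K=\operatorname{conv}(a_1+Z,\dots,a_m+Z)$. Under $\mathbb P$, the vector $Z\sim N(0,I/m)$ is independent of the centred sample $(a_i+Z)_i$. We have $h(x)=h_K(x)-Z^\top x$. Define
$$u(z)=\frac{1-\|z\|_K}{\varepsilon},\qquad\xi=u(Z),\qquad\zeta=\frac Z{\|Z\|_K},\qquad b_i=a_i-\varepsilon\xi\zeta.$$
Then $\zeta=-\frac1m\sum_ib_i$, and $\mathbb S$ is positive spanning exactly when $\xi>0$. Let $v_0$ be the outer unit normal of $K$ at $\zeta$, and let $\ell=h_K(v_0)$.

We need three reference laws. In the first two, a unit vector $v$ and a set of $n$ indices are chosen uniformly. The vectors $w_i\in v^\perp$ at those indices have law $\mathbb W$.

- Under $\mathbb Q_0$, we have $b_i=w_i$ at the chosen indices. The other $b_j$ are independent standard Gaussian vectors conditioned on $b_j^\top v<0$. Here $v_0=v$, and $\ell=\frac1m\sum_j|b_j^\top v|$ has mean $\ell_*$.
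- Under $\mathbb P_t$, we have $d_i=tv+\sqrt{1-t^2}\,\hat w_i$ at the chosen indices. The other $d_j$ are independent uniform unit vectors conditioned on $d_j^\top v<t$.
- Finally, $d\mathbb Q=(\ell/\ell_*)\,d\mathbb Q_0$.

If $k\to\infty$, the law of large numbers gives
$$\mathbb E_{\mathbb Q}|\ell_*/\ell-1|=\mathbb E_{\mathbb Q_0}|1-\ell/\ell_*|\to0.\tag{4}$$
Let $\nu=\mathbb P/p$, so that $\mathbb P^+$ is the restriction of $\nu$ to $\{\xi>0\}$.

**Theorem 3.1.** *Under $\nu$, the pair $(b,\xi)$ has a density $D$ with respect to $\mathbb Q\otimes d\xi$. For every fixed $M\ge0$,*
$$\int_{\xi>-M}|D-e^{-\xi}|\,d\mathbb Q\,d\xi\to0,$$
*and $D\le2e^{CM}$ on $\{-M\le\xi\le0\}$.*

The proof rests on a count of facets. Call a facet with outer unit normal $v$ *central* if it contains $tv$ for some $t>0$. Let $\varphi$ be the density of $Z$.

**Lemma 3.2.** (i) *Sample the centred vectors under $\mathbb P$, and weight $\zeta\in\partial K$ by $\varphi(\zeta)$ times surface measure. Let $b$ be the centred sample translated by $-\zeta$. The resulting measure on $b$ is $\Lambda\mathbb Q_0$.*

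(ii) *For every nonnegative function $F$,*
$$\mathbb E_{\mathbb P}\sum_{\text{central facets of }\operatorname{conv}\mathbb S}F(\mathbb S,v)\le\Lambda\sqrt n\int_0^1e^{k\sqrt n\,t}\;\mathbb E_{\mathbb P_t}F\,dt.$$

*Proof.* (i) Mark each central facet of $\operatorname{conv}(a_i)$ by $t$ and by $b_i=a_i-tv$, and put $\zeta=-\frac1m\sum_i b_i$. Translating every $b_i$ by $tv$ multiplies the joint Gaussian density by $\varphi(\zeta-tv)/\varphi(\zeta)$. By (3), the expected counting measure of the marks is
$$\binom mn2^{-k}\,|S^{n-1}|\,(2\pi)^{-n/2}A_n\;\frac{\varphi(\zeta-tv)}{\varphi(\zeta)}\;\mathbb Q_0(db)\,dt.$$
Since $|S^{n-1}|=2\pi^{n/2}/\Gamma(n/2)$, the constant in front equals $\Lambda$.

Given the centred sample, central facets correspond to representations $Z=\zeta-tv$ with $\zeta\in\partial K$ and $v$ normal to $K$ at $\zeta$. Their conditional intensity is $\varphi(\zeta-tv)\,d\zeta\,dt$. Comparing the two expressions proves (i).

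(ii) This is the computation behind [4, Theorem 1.3]. Let $F_n$ be the distribution function of one coordinate of a uniform unit vector. The spherical form of (3) (see [4, 15]) shows that, given $t$, the marked set has law $\mathbb P_t$, and that $t$ has intensity
$$\binom mnF_n(t)^k\,|S^{n-1}|\,F_n'(t)^n(1-t^2)^{(n-1)/2}\frac{A_n}{(\mathbb E\chi_{n-1})^{n-1}}.$$
Now use $F_n'(t)\le F_n'(0)=\mathbb E\chi_{n-1}/\sqrt{2\pi}$, together with $\mathbb E\chi_{n-1}\le\sqrt n$ and $2F_n(t)\le1+\sqrt n\,t$. ∎

*Proof of Theorem 3.1.* Write $Z=\rho\zeta$ with $\rho=1-\varepsilon\xi$, so that $dZ=\rho^{n-1}\ell\,d\rho\,d\zeta$. By Lemma 3.2(i),
$$D=\frac{\Lambda s_*}{p}\;\rho^{n-1}\exp\!\Big(\frac{(1-\rho^2)m\|\zeta\|^2}{2}\Big)\mathbf 1\{\rho>0\}.$$
The first factor tends to one by (2). Since $n\varepsilon\le C$, the bound on $[-M,0]$ follows.

Under $\mathbb Q_0$, the component of $\sum_ib_i$ along $v$ has square $\frac2\pi k^2+o_P(n^2)$. Its component in $v^\perp$ is $\sum_iw_i$ plus an independent $N(0,kI)$ vector. By Lemma 2.4(i),
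$$m\|\zeta\|^2=\frac{\frac2\pi k^2+(1-\frac2\pi)n^2+kn}{m}+o_P(n)=n-\frac1\varepsilon+o_P(n).$$
This also holds under $\mathbb Q$, because $\ell/\ell_*$ is bounded in $L^2(\mathbb Q_0)$. Hence $D\to e^{-\xi}$ in $\mathbb Q$-probability for each fixed $\xi$.

Bounded convergence handles $[-M,0]$. On $\{\xi>0\}$, both $D$ and $e^{-\xi}$ integrate to one. There $\int|D-e^{-\xi}|=2\int(e^{-\xi}-D)_+$, which tends to zero by dominated convergence. ∎

From now on, $t=\operatorname{cm}(\mathbb S)$ and $v$ is a measurably chosen cosine vector, except under $\mathbb P_t$, where they keep their meaning above.

**Corollary 3.3.** *We have $t\le(1+o_P(1))\,\tau\xi\ell/\ell_*=O_P(\tau)$. Moreover, for every $M$ there is $C_M$ such that every event $\mathcal A$ determined by $(\mathbb S,v)$ satisfies*
$$\mathbb P^+(\mathcal A,\ t\le M\tau)\le C_M\sup_{0<t'\le M\tau}\mathbb P_{t'}(\mathcal A).$$

*Proof.* The first claim follows from $h(v_0)=\varepsilon\xi\ell$, equation (1) and Theorem 3.1.

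The largest ball about $0$ in $\operatorname{conv}\mathbb S$ touches the boundary at $tv$, so $v$ is the normal of a central facet. Apply Lemma 3.2(ii) to heights at most $M\tau$ and divide by $p$. Then use (2) and $k\sqrt n\,\tau\le C$. ∎

## 4. The Cosine Measure of a Typical Set

### 4.1. Limit Law

**Theorem 4.1.** *If $\kappa<1$ and $k\to\infty$, then $\operatorname{cm}(\mathbb S)/\tau=\xi+o_P(1)$. In particular, for every $x\ge0$,*
$$\mathbb P^+\Big(\operatorname{cm}(\mathbb S)>x\sqrt{\frac\pi{2n}}\,\frac{k}{n^2-k^2}\Big)\to e^{-x}.$$

*Proof.* The upper bound on $t/\tau$ follows from Corollary 3.3 and (4). For the lower bound, $Z^\top v\le\|Z\|_Kh_K(v)$ gives
$$h(v)\ge\varepsilon\xi\,h_K(v)\ge\varepsilon\xi\,Z^\top v.$$
Also,
$$Z^\top v=\frac1m\sum_i\|a_i\|(t-d_i^\top v)-\frac tm\sum_i\|a_i\|.$$
The last term is $O_P(s_*)=o_P(\ell_*)$.

Under $\mathbb P_t$, Chebyshev's inequality gives $\frac{\sqrt n}{k}\sum_i(t-d_i^\top v)\to\sqrt{2/\pi}$ in probability, uniformly for $t\le M\tau$. Corollary 3.3 transfers this to $\mathbb P^+$. The summands are nonnegative, so $Z^\top v=(1+o_P(1))\ell_*$. Now (1) gives the lower bound, and Theorem 3.1 gives the law of $\xi$. ∎

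### 4.2. Growth Around the Cosine Vector

The next theorem shows that $P$ is a thin needle pointing along $v$. Put $\beta(x)=f(x)-t\,v^\top x$. This is nonnegative because $tv\in\operatorname{conv}\mathbb S$.

**Theorem 4.2.** *Let $\kappa<1$. For each $\delta>0$ there is $M$ such that, with probability at least $1-\delta$, we have $t\le M\tau$ and the following hold.*

(i) *Every unit vector $x$ satisfies*
$$k\|x-v\|\le M\Big(1+\big(k^2\beta(x)/\tau\big)^{4/9}\Big).$$

(ii) *For an independent standard Gaussian vector $g$, we have $\Pr_g(\operatorname{LP}(v+g/k)=v)\ge1/M$.*

The active vectors confine $x$ to a set that is long in only a few directions, and the nearly active vectors cut off those directions. The second step is an empirical process argument in the style of [16].

*Proof.* By Corollary 3.3, it suffices to prove (i) and (ii) under $\mathbb P_t$, with arbitrarily small failure probability, uniformly for $t\le M_0\tau$ with $M_0$ fixed.

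Condition on $v$, on the chosen indices, and on vectors $w_i$ satisfying Lemma 2.4(ii) with constant $M_1$. Write an arbitrary vector as $x=x_0v+y$ with $y\perp v$. Then $\sqrt{1-t^2}\,\hat w_i^\top y\le\beta(x)$ for all chosen $i$, so
$$y\in\beta(x)\operatorname{conv}(q_1,\dots,q_n).\tag{5}$$

(i) At the other $k$ indices put $\gamma_j=\sqrt n(t-d_j^\top v)$. These variables are i.i.d., and their density on $[0,1]$ lies between two positive absolute constants.

Let $r\le k$ be a power of two. Put $\eta=r/k$ and $J=\{j:\gamma_j\le\eta\}$. Then $|J|\ge c_0r$ except with probability $e^{-c_1r}$. Condition on such a $J$, and for $j\in J$ define
$$X_j=-(\gamma_j/\eta)\,v+\sqrt n\,\big(d_j-(d_j^\top v)v\big),\qquad z=\eta x_0v+y.$$
The $X_j$ are i.i.d. and satisfy
$$X_j^\top z=\sqrt n\,(d_j^\top x-tx_0)\le\sqrt n\,\beta(x).\tag{6}$$

The component of $X_j$ in $v^\perp$ has length of order $\sqrt n$, and its direction is uniform and independent of $\gamma_j$. Also, $\gamma_j/\eta\in[0,1]$ has mean bounded below. Consequently
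$$(\mathbb E|X_j^\top z|^{20})^{1/20}\le C\|z\|,\qquad\mathbb E(X_j^\top z)_+\ge c_2\|z\|-C\eta(x_0)_+.\tag{7}$$
Indeed, the last expectation is at least $c_3\|y\|-\eta x_0$ if $x_0\ge0$. It is at least $c_3\max\{\|y\|,\eta|x_0|\}$ if $x_0<0$.

Let $E$ be the span of $v$ and the first $\lceil r^{0.9}\rceil$ vectors $q_i$. Let $\mathcal C$ be the convex hull of $0$ and the projections of the remaining $q_i$ onto $E^\perp$. Set
$$\varrho=M_1n^{5/2}r^{-5/4},\qquad\mathcal T=\{z\in E:\|z\|\le\varrho\}+\mathcal C,$$
$$\Delta(z)=\frac1{|J|}\sum_{j\in J}\big((X_j^\top z)_+-\mathbb E(X_j^\top z)_+\big).$$
By Khintchine's inequality, $|J|^{-1/2}\sum_j\epsilon_jX_j$ also satisfies the moment bound in (7). Symmetrization and contraction therefore give
$$\mathbb E\sup_{\mathcal T}|\Delta|\le\frac C{\sqrt r}\Big(\varrho\,r^{0.45}+\Big(\sum_{i>\lceil r^{0.9}\rceil}\|q_i\|^{20}\Big)^{1/20}\Big)\le C\varrho\,(r^{-0.05}+r^{-0.06}).$$
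Thus $\sup_{\mathcal T}|\Delta|\le c_2\varrho/2$ except with probability $Cr^{-0.05}$. The failure probabilities are summable over powers of two. For a large fixed $r_0$, we may therefore assume this bound for all powers of two in $[r_0,k]$.

By (5), $z\in E+\beta(x)\mathcal C$. If $\|z\|>\varrho\beta(x)$, then $\varrho z/\|z\|\in\mathcal T$, and homogeneity gives $|\Delta(z)|\le c_2\|z\|/2$. In that case (6) and (7) yield
$$\tfrac12c_2\|z\|\le\sqrt n\,\beta(x)+C\eta(x_0)_+.$$
Since $\sqrt n\le\varrho$, in all cases $\|z\|\le C(\eta(x_0)_++\varrho\beta(x))$. With $B=k^2\beta(x)/\tau$, this becomes
$$k\|z\|\le CM_1\big(r(x_0)_++Br^{-5/4}\big).\tag{8}$$

Now let $\|x\|=1$. If $k<2r_0$ or $B^{4/9}\ge k/2$, then (i) follows from $\|x-v\|\le2$. Otherwise there are two cases.

- If $x_0\ge0$, then $\|x-v\|\le\sqrt2\|y\|\le\sqrt2\|z\|$. Use (8) with the least power of two $r\ge\max\{r_0,B^{4/9}\}$.
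- If $x_0<0$, take $r\in(k/2,k]$. Then $\|z\|\ge1/2$, so (8) gives $k^{9/4}\le CM_1B$. Again (i) follows from $\|x-v\|\le2$.

(ii) Consider the event that $v^\top g\ge0$ and $|q_i^\top g|\le k/(2t)$ for all $i$. We have $k/(2t\|q_i\|)\ge i^{0.95}/(CM_0M_1)$. By Šidák's inequality, the probability of this event is bounded below independently of $n$.

On this event put $c=v+g/k$. For $x\in P$ we have $x_0\le(1-\beta(x))/t$, so (5) gives
$$c^\top x\le(c^\top v)x_0+\frac{\beta(x)}{2t}\le\frac{c^\top v}{t}-\frac{\beta(x)}{2t}.$$
By (5), $\beta(x)=0$ forces $y=0$. Hence $v/t$ is the unique maximizer. ∎

When $k\to\infty$, part (i) has the following consequence for any random unit vector $x$:
$$f(x)=O_P(\tau)\quad\Longrightarrow\quad\|x-v\|=O_P(k^{-1/9})=o_P(1).\tag{9}$$

## 5. Algorithms

### 5.1. Random Linear Programs Below the Threshold

Let $g$ be a standard Gaussian vector independent of the sample. Put $G=v^\top g$ and $\theta=1/(1-\kappa^2)$. Then $G$ is standard normal and independent of the sample.

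**Theorem 5.1.** *If $\kappa<1$ and $k\to\infty$, then $\operatorname{LP}(g)=v+o_P(1)$ and*
$$\frac{\operatorname{cm}(\mathbb S)}{f(\operatorname{LP}(g))}=\frac12\Big(1+\frac{G}{\sqrt{G^2+2\theta\xi}}\Big)+o_P(1).$$
*Consequently, the random LP method with $N=N(n)\to\infty$ iterations returns $(1+o_P(1))\operatorname{cm}(\mathbb S)$.*

In the limit, $2\xi$ is distributed as $\chi_2^2$. When $\kappa=0$, the inner fraction is therefore one coordinate of a uniform point on the two-dimensional sphere. The ratio is then asymptotically uniform on $[0,1]$.

Solving the LP amounts to following the ray from $Z$ in direction $g$ until it leaves $K$. We first show that the depth along this ray is a parabola. The rotation in Step 1 is the standard device from the Maurey–Pisier proof of Gaussian concentration (see [12]).

**Lemma 5.2.** *Under the same assumptions, let $U(\sigma)=u(Z+\sigma s_*g)$. For each fixed $\sigma\ge0$,*
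$$U(\sigma)=\xi-\sigma G-\theta\sigma^2/2+o_P(1).$$

*Proof.* The function $U$ is concave. For fixed $\sigma$, the gauge almost surely has a gradient $y_\sigma=v_\sigma/\ell_\sigma$ at $Z+\sigma s_*g$. Here $v_\sigma$ is a unit facet normal of $K$ and $\ell_\sigma=h_K(v_\sigma)$. Put
$$H(\sigma)=-U'(\sigma)=\ell_*y_\sigma^\top g.$$

*Step 1: rotation.* Let $s=\sigma s_*$ and $\omega=\sqrt{1+ms^2}=1+O(\sigma^2\varepsilon)$. Define
$$Z'=(Z+sg)/\omega,\qquad g'=(g-msZ)/\omega,\qquad\xi'=u(Z').$$
This rotates the Gaussian pair $(\sqrt m\,Z,g)$ and fixes the centred sample, so it preserves $\nu$. Thus Theorem 3.1 and (4) apply with $(\xi',\ell_\sigma)$ in place of $(\xi,\ell)$.

Under $\nu$, given $(K,Z')$, the variable $G'=v_\sigma^\top g'$ is standard normal. Since $g=(g'+msZ')/\omega$,
$$U(\sigma)=\xi'-\frac{\omega-1}\varepsilon\|Z'\|_K,\qquad H(\sigma)=\frac1\omega\Big(\frac{\ell_*}{\ell_\sigma}G'+\frac{k^2}{n^2-k^2}\,\sigma\|Z'\|_K\Big).\tag{10}$$
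In particular $U(\sigma)\le\xi'$. For every real $M$ and every interval $I$, it follows that
$$\limsup_n\ \nu\big(U(\sigma)\ge-M,\ H(\sigma)\in I\big)\le e^M\Pr\big(G+(\theta-1)\sigma\in I\big).\tag{11}$$

*Step 2: $U(\sigma)$ is bounded below in probability.* In this step constants may depend on $\sigma>0$. Suppose $U(0)>0$ and $U(\sigma)<-M-1$. By concavity, $H\ge M/\sigma$ while $U$ crosses $[-M-1,-M]$. Hence
$$\mathbb P^+(U(\sigma)<-M-1)\le\int_0^\sigma\!\!\int H(\sigma')\,\mathbf 1\{H(\sigma')\ge M/\sigma,\ -M-1\le U(\sigma')\le-M\}\,d\nu\,d\sigma'.$$
Apply (10) at $\sigma'$. For large fixed $M$, the indicator forces $\xi'\in[-M-1,0]$ and $H(\sigma')\le(\ell_*/\ell_{\sigma'})|G'|+C$. By (4) and the density bound in Theorem 3.1, the upper limit of the right side is at most
$$Ce^{CM}\,\mathbb E\big[(|G|+C)\,\mathbf 1\{|G|+C\ge M/\sigma\}\big].$$
This tends to zero as $M\to\infty$.

*Step 3: the gradient is nearly constant.* By Step 2, $\xi'$ is bounded below in $\mathbb P^+$-probability. Since $\mathbb P^+\le\nu$, Step 1 now shows that $\ell_\sigma/\ell_*=1+o_P(1)$ and that $U(\sigma)$ and $H(\sigma)$ are $O_P(1)$. Therefore
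$$h(v_\sigma)=\ell_\sigma(1-y_\sigma^\top Z)=\ell_\sigma\varepsilon\big(U(\sigma)+\sigma H(\sigma)\big)=O_P(s_*).$$
By (1) and (9), $\ell_*y_\sigma=v+o_P(1)$.

Fix a grid $0=\sigma_0<\dots<\sigma_L=\sigma$. Choose $\eta_n\to0$ so slowly that whp every $y_{\sigma_j}$ belongs to
$$Y=\{y\in K^\circ:\|\ell_*y-v\|\le\eta_n\}.$$
Then whp
$$U(\sigma_j)+\sigma_jG=\min_{y\in Y}\Big\{\frac{1-y^\top Z}\varepsilon-\sigma_j(\ell_*y-v)^\top g\Big\}.$$
Given the sample, the right side is a $\sigma\eta_n$-Lipschitz function of $g$. By concentration,
$$U(\sigma_j)=V_j-\sigma_jG+o_P(1),\tag{12}$$
where $V_j=O_P(1)$ depends only on the sample.

*Step 4: identification.* Put $\psi_j=(V_j-V_{j+1})/(\sigma_{j+1}-\sigma_j)$. Concavity and (12) give
$$H(\sigma_j)\le G+\psi_j+o_P(1)\le H(\sigma_{j+1}).$$
We claim that
$$\theta\sigma_j-o_P(1)\le\psi_j\le\theta\sigma_{j+1}+o_P(1).\tag{13}$$

Suppose the upper bound fails, and write $a=\sigma_{j+1}$. Then for some $\delta,M>0$, along a subsequence, the event $\{\psi_j>\theta a+2\delta,\ V_{j+1}>1-M\}$ has probability at least $\delta$. This event is independent of $G$. Intersect it with $\{T\le G\le T+1\}$, for fixed $T$, and apply (11) at $a$. We obtain
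$$\delta\Pr(T\le G\le T+1)\le e^{M+a(T+1)}\Pr(G\ge T+a+\delta).$$
As $T\to\infty$, the left side has order $e^{-T^2/2}/T$ and the right side is $O(e^{-T^2/2-\delta T})$. This is a contradiction.

If the lower bound fails, take $a=\sigma_j$ and intersect with $\{-T-1\le G\le-T\}$ instead. This gives
$$\delta\Pr(T\le G\le T+1)\le e^{M-aT}\Pr(G\le-T+a-\delta),$$
which is impossible for the same reason.

Thus (13) holds. Sum it over the grid, use $V_0=\xi+o_P(1)$, and let the mesh tend to zero. ∎

*Proof of Theorem 5.1.* Let $\sigma^*$ be the positive zero of $U$. By Lemma 5.2 and concavity,
$$\sigma^*=\frac{2\xi}{G+\sqrt{G^2+2\theta\xi}}+o_P(1).$$
The point $\sigma^*s_*g$ lies on the boundary of $\operatorname{conv}(a_i)=K-Z$. By polarity, $\max\{g^\top x:h(x)\le1\}=1/(\sigma^*s_*)$. Equation (1) and Theorem 4.1 now give the case $\mu=0$ of
$$t\max_{x\in P}(g+\mu v)^\top x=\frac12\Big(G+\mu+\sqrt{(G+\mu)^2+2\theta\xi}\Big)+o_P(1).$$
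The shift inequality extends this to each fixed real $\mu$.

If $x$ is optimal at $\mu=0$, then $t\,v^\top x$ is a subgradient there of the left side, which is convex in $\mu$. Bounding it by difference quotients at $\pm\mu$ and letting $\mu\to0$ gives
$$t\,v^\top x=\frac12\Big(1+\frac G{\sqrt{G^2+2\theta\xi}}\Big)+o_P(1).$$
This is bounded away from zero in probability, so $f(x/\|x\|)=1/\|x\|=O_P(\tau)$. By (9), $x/\|x\|=v+o_P(1)$. Hence $t\|x\|=t\,v^\top x+o_P(1)$, which is the stated formula.

Independent objectives give independent copies of $G$ and the same $\xi$. The last assertion follows by considering the first $N_0$ objectives and letting $N_0\to\infty$. ∎

### 5.2. Random Linear Programs Above the Threshold

**Theorem 5.3.** *If $1<\kappa<\infty$, there is $\alpha>0$ such that whp the random LP method with at most $e^{\alpha n}$ iterations returns a value of at least $(1+\alpha)\operatorname{cm}(\mathbb S)$.*

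*Proof.* Here $p\to1$, so we work under $\mathbb P$, with $K$ and $Z$ as in Section 3.

By Gordon's inequality, whp $h(x)\ge c_0\|x\|$ for all $x$. Since $(K,-Z)$ has the same law as $(K,Z)$, whp $h_K(x)\ge c_0\|x\|$ as well. The gauge of $K$ is then $c_0^{-1}$-Lipschitz.

Next, $\|Z\|_K$ is bounded away from $0$ and $1$ whp. The upper bound holds because $K$ contains the ball of radius $c_0$ about $Z$, and $\|Z\|\le1$. For the lower bound, $\operatorname{conv}(a_i)$ is whp covered by $2^m$ simplices, each of volume at most $(2\sqrt n)^n/n!$. So $\operatorname{vol}K\le(C/\sqrt n)^n$, and $\mathbb P(\|Z\|_K\le c_1\mid K)\le(Cc_1)^n$.

Define the $1$-Lipschitz function
$$\operatorname{dep}(z)=\min_{\|x\|=1}\big(h_K(x)-x^\top z\big).$$
Let $\bar\rho=\mathbb E(\|Z\|_K\mid K)$. By concentration, $\bar\rho$ is also bounded away from $0$ and $1$ whp.

For an objective $g$, put $z_\vartheta=Z\cos\vartheta+m^{-1/2}g\sin\vartheta$. Given $K$, each $z_\vartheta$ has the law of $Z$. Fix a small $\delta>0$. Concentration and a finite net of angles show that, except with probability exponentially small in $n$,
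$$\big|\|z_\vartheta\|_K-\bar\rho\big|\le\delta,\qquad|\operatorname{dep}(z_\vartheta)-\operatorname{dep}(Z)|\le\delta\qquad\text{for all }\vartheta.\tag{14}$$
If $\alpha$ is small enough in terms of $\delta$, then whp (14) holds for all $e^{\alpha n}$ objectives.

Fix one of them. Let $x=\operatorname{LP}(g)$ and
$$(y_1,y_2)=\frac{(x^\top Z,\ m^{-1/2}x^\top g)}{h_K(x)}.$$
The length $R$ of this pair is $\max_\vartheta x^\top z_\vartheta/h_K(x)$, so $R\le\bar\rho+\delta$.

Choose $s>0$ with $\|Z+sm^{-1/2}g\|_K=1$. By (14), $\sqrt{1+s^2}=1/\bar\rho+O(\delta)$. The maximum of $g^\top x'/h(x')$ over $x'\neq0$ equals $\sqrt m/s$. By (1), $x$ attains it up to a factor $1+o(1)$. Since $h(x)=h_K(x)(1-y_1)$, this says
$$y_1+sy_2\ge1-o(1).$$
So $(y_1,y_2)$ and $(1,s)$ nearly attain equality in the Cauchy–Schwarz inequality. Hence $y_1=\bar\rho^2+O(\sqrt\delta)$ and $R=\bar\rho+O(\delta)$.

Applying (14) at the maximizing angle gives $\operatorname{dep}(Z)\le h_K(x)(1-R)+\delta$. Therefore
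$$\frac{f(x)}{\operatorname{cm}(\mathbb S)}=(1+o(1))\frac{h(x)}{\operatorname{dep}(Z)}\ge\frac{1-\bar\rho^2}{1-\bar\rho}-O(\sqrt\delta)=1+\bar\rho-O(\sqrt\delta).$$
Choose $\delta$, and then $\alpha$, small enough. ∎

### 5.3. Exact Computation via Recentred Linear Programs

By Theorem 5.1, a fixed number of random LPs whp misses the exact cosine measure. However, the first LP already points in almost the right direction. We refine that direction by successive linearization, a classical method for convex maximization [17], and then sample objectives close to the result.

**Algorithm 1 (Recentred LPs).**

*Input:* a positive spanning set of $m=n+k$ unit vectors.

1. Put $N=\lceil5\ln\ln m\rceil$, and draw independent standard Gaussian vectors $g_0,\dots,g_N$.
2. Set $x^0=\operatorname{LP}(g_0)$.
3. For $j=1,\dots,N$, set $x^j=\operatorname{LP}(x^{j-1})$.
4. For $j=1,\dots,N$, set $z^j=\operatorname{LP}(x^N+g_j/k)$.
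5. Return $\min_jf(z^j)$ and a vector attaining it.

**Theorem 5.4.** *Let $k\ge1$ and $\limsup k/n<1$. Then whp Algorithm 1 returns the exact cosine measure and a cosine vector. It solves $2N+1=O(\log\log n)$ LPs, all over $P$.*

*Proof.* Passing to subsequences, we may assume that $k/n$ converges and that $k$ is either constant or tends to infinity. Fix $\delta>0$ and work on the event of Theorem 4.2. Put $E_j=\max\{1,k\|x^j-v\|\}$.

We first show that whp $E_N$ is bounded independently of $n$. This is immediate for constant $k$, so let $k\to\infty$. By Theorem 5.1, $E_0\le k$ whp.

Suppose $E_{j-1}\le k$, and write $c=x^{j-1}$ and $x=x^j$. Then $c^\top v\ge1/2$. Optimality in the LP gives $c^\top x/f(x)\ge c^\top v/t$. Hence
$$\beta(x)\le t\,\frac{c^\top x-(c^\top v)(v^\top x)}{c^\top v}\le2t\,\|c-v\|\,\|x-v\|,$$
because the numerator is the inner product of the projections of $c$ and $x$ onto $v^\perp$.

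Theorem 4.2(i) now gives $E_j\le M_1(E_{j-1}E_j)^{4/9}$, and so
$$E_j\le M_2E_{j-1}^{4/5},$$
where $M_1,M_2\ge1$ depend only on $M$. For $k\ge M_2^5$, this preserves the hypothesis $E_j\le k$. Since $(4/5)^N\ln k\le1$, induction yields
$$E_N\le M_2^5\,k^{(4/5)^N}\le3M_2^5.$$

Each objective in Step 4 thus has the form $v+(g_j+\mu)/k$, where $\mu=k(x^N-v)$ is bounded and independent of $g_1,\dots,g_N$. By Theorem 4.2(ii) and the shift inequality, each trial returns $v$ with conditional probability at least $M^{-2}e^{-\|\mu\|^2}$.

The trials are conditionally independent and $N\to\infty$. So the total failure probability is at most $\delta+o(1)$, and $\delta$ was arbitrary. ∎

## 6. Conclusion

For uniformly random positive spanning sets, the random LP method changes behaviour at $m/n=2$. Below this ratio, once $m-n$ is large, the polytope is a thin needle and the cosine measure is asymptotically exponential. A prescribed relative accuracy then needs a number of random LPs that does not grow with the dimension, and recentring gives the exact value with $O(\log\log n)$ LPs. Above this ratio, exponentially many uniform objectives leave a constant relative error.

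Our results do not cover the critical case $m/n\to2$, and they concern the uniform law rather than the particular generators of [3]. Algorithm 1 also does not certify that its answer is optimal. It would be interesting to know whether typical sets below the threshold admit efficiently computable certificates.

## References

[1] W. Hare, G. Jarry-Bolduc, A deterministic algorithm to compute the cosine measure of a finite positive spanning set, Optim. Lett. 14 (2020) 1305–1316.

[2] C. Jones, M. McPartlon, Spherical discrepancy minimization and algorithmic lower bounds for covering the sphere, Proc. SODA (2020) 874–891.

[3] W. Hare, S. Sun, On the computation of cosine measures in high dimensions, arXiv:2506.19723.

[4] P. Bürgisser, F. Cucker, M. Lotz, Coverage processes on spheres and condition numbers for linear programming, Ann. Probab. 38 (2010) 570–604.

[5] R. Schneider, Random Gale diagrams and neighborly polytopes in high dimensions, Beitr. Algebra Geom. 62 (2021).

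[6] J. Forstater, T. Strohmer, Conic frames, cosine measure, and Gaussian frames, arXiv:2611.19629.

[7] M. Bakhshi, J. Ostrowski, K. Tikhomirov, On the optimal objective value of random linear programs, arXiv:2401.17530.

[8] M. Stojnic, Exact objectives of random linear programs and mean widths of random polyhedrons, arXiv:2403.03637.

[9] A. Montanari, Y. Zhong, K. Zhou, Tractability from overparametrization: the example of the negative perceptron, arXiv:2110.15824.

[10] A. El Alaoui, M. Sellke, Algorithmic pure states for the negative spherical perceptron, J. Stat. Phys. 189 (2022).

[11] J. G. Wendel, A problem in geometric probability, Math. Scand. 11 (1962) 109–111.

[12] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, 1991.

[13] Z. Šidák, Rectangular confidence regions for the means of multivariate normal distributions, J. Amer. Statist. Assoc. 62 (1967) 626–633.

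[14] Y. Gordon, Some inequalities for Gaussian processes and applications, Israel J. Math. 50 (1985) 265–289.

[15] R. E. Miles, Isotropic random simplices, Adv. Appl. Probab. 3 (1971) 353–382.

[16] S. Mendelson, Learning without concentration, J. ACM 62 (2015).

[17] O. L. Mangasarian, Machine learning via polyhedral concave minimization, in: Applied Mathematics and Parallel Computing, Physica-Verlag, 1996, 175–188.
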